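# Relationship Between Lipschitz Functions and Value Functions under State Constraints

Claude

*Autonomous unpublished manuscript*

We determine the affine sections, over a cube, of the value functions of smooth Mayer problems with one state constraint and an inward pointing condition, the dimension of the state being free. They are exactly the Lipschitz functions. If the transported normals near the contact times span at most $r$ dimensions, they are exactly the functions with uniform quadratic upper supports along subspaces of codimension $r$. For control-affine $C^k$ problems with controls in a box, $k\ge2$, the state dimension needed to obtain all Lipschitz functions of $d$ variables lies between $kd-1$ and $(k+1)d+4$.

## 1. Introduction

Let $t_0<T$, let $U\subset\mathbf R^m$ be compact and let
$$f:[t_0,T]\times\mathbf R^n\times U\to\mathbf R^n,\qquad g:[t_0,T]\times\mathbf R^n\to\mathbf R,\qquad \psi:\mathbf R^n\to\mathbf R .$$
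We study the system
$$\begin{cases}x'=f(t,x,u(t)),\ u(t)\in U&\text{a.e.}\\ g(t,x(t))\le0&\text{for all }t\end{cases}\tag{1.1}$$
and the value function of the corresponding Mayer problem,
$$V(s,x_0)=\inf\{\psi(x(T))\mid x\text{ solves (1.1) on }[s,T],\ x(s)=x_0\}.$$

For smooth data and no state constraint, $V$ is locally semiconcave, and the adjoint vector of the maximum principle provides a supergradient of $V$ along each optimal trajectory (see [8]). Under state constraints the relationship between the adjoint vector and $V$ is expressed through weaker derivatives (see [4], [10], [13]). Semiconcavity with a fractional modulus survives for Lagrangians that are uniformly convex in the velocity [7] and for the distance function with an obstacle (see [1]).

K.-E. Kim [14] kept the superdifferential but restricted the directions. Let $(\bar x,\bar u)$ be an optimal couple and set
$$A(t)=\frac{\partial f}{\partial x}(t,\bar x(t),\bar u(t)),\qquad \varphi(t)=\frac{\partial g}{\partial x}(t,\bar x(t)).$$
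Let $X'=AX$, $X(t_0)=\mathrm{Id}$. The main hypothesis of [14] is that $A$ is continuous, $\varphi$ is differentiable and, for each $t$,
$$\varphi(t)h\le0\ \Longrightarrow\ (\varphi'(t)+\varphi(t)A(t))h\le0,\ \text{ with strict inequality for some such }h.\tag{1.2}$$

**Theorem 1.1** ([14, Theorem 3.4], where the regularity hypotheses can be found). *Assume (1.2), that the problem is normal, and that some solution of $w'=Aw$ points strictly into the constraint at the contact times. Then $(X(t)^*)^{-1}X(T)^*\nabla\psi(\bar x(T))$ is a generalized supergradient of $V(t,\cdot)$ at $\bar x(t)$ for a half-space of directions.*

So one direction is lost, and semiconcave behaviour remains in the others. We ask whether anything more is true of $V$ in such a situation, and what is left when (1.2) is dropped.

Hypothesis (1.2) forces the vectors $X(t)^*\varphi(t)^*$ to stay on one line. We call *rank* the dimension spanned by these vectors at the times when $\bar x$ is near the boundary. A *section* is the restriction of $V(t_0,\cdot)$ to an affine image of the cube $[0,1]^d$. Under the smoothness and inward pointing hypotheses of Section 2 we prove the following.

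1. The sections of problems of rank at most $r$ are exactly the functions with uniform quadratic upper supports along subspaces of codimension at most $r$ (Theorem 3.7). For $r=1$ this is a uniform version of the half-space relation, together with its converse.

2. Every Lipschitz function $W$ on the cube is a section. One can even have $V=W+\text{an affine function}$ on an open set, with $C^\infty$ dynamics, a convex $U$ and $n=3d+4$ (Theorem 4.1). For sections alone, an autonomous linear system, a half-space constraint and a quadratic cost suffice. Here $U$ is a convex set depending on $W$, and inward pointing holds near the reachable set (Theorem 4.2).

3. With a box as control set and control-affine $C^k$ data, $k\ge2$, all Lipschitz functions occur for $n=(k+1)d+4$. Only a meagre set of them occurs for $n<kd-1$, or for $C^\infty$ data (Theorems 4.1 and 4.3).

4. Nevertheless, for a $C^\infty$ problem in $\mathbf R^7$ with two controls in a rectangle, the conclusion of Theorem 1.1 fails for every vector and every half-space on a residual subset of an open set (Theorem 5.3).

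Single convex kinks of $V$ are easy to produce: take $|x'|\le1$, $x\le0$, $\psi=-x$. Our point is that, for sections, the inward pointing condition implies nothing beyond Lipschitz continuity.

The closest result we know is due to J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter [5]. They represent lower semicontinuous functions with closed domain as values of $C^\infty$ bilevel programs, using Whitney's description of closed sets as zero sets. No constraint qualification is imposed there, whereas the inward pointing condition makes the value stable under perturbations of the data. Our construction starts from the familiar representation of a Lipschitz function as a min-max of affine functions (see [12]). The difficulty is that a controller can average the parameters over which the minimum is taken. We prevent this with a Cantor set coding in the spirit of H. Whitney [19] and P. Assouad [2], which makes a smooth penalty exact. Section 5 borrows from I. Kupka [16] the idea of using infinitely many variables of rapidly decreasing weight.

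## 2. Hypotheses and Definitions

Set
$$G(t,x,u)=\frac{\partial g}{\partial t}(t,x)+\frac{\partial g}{\partial x}(t,x)f(t,x,u).$$
Unless otherwise stated, a *problem* satisfies the two hypotheses below.

**(H1)** $f$ is bounded and continuous. The functions $f(\cdot,\cdot,u)$, $g$ and $\psi$ are $C^2$, with first and second derivatives bounded uniformly in $u$.

**(H2)** There is $\eta>0$ such that $\min_{u\in U}G(t,x,u)\le-\eta$ whenever $|g(t,x)|\le\eta$.

We write $Y=[0,1]^d$ and $a^+=\max(a,0)$. The norms $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ are the Euclidean, sum and maximum norms. A *box* is a product of compact intervals. A maximum of nonnegative numbers over an empty index set is $0$.

**Definition 2.1** ([14]). The generalized superdifferential of $W$ at $y$ for a set $E$ of directions is
$$\partial_+^EW(y)=\{\xi\mid D_\downarrow W(y)(h)\le\langle\xi,h\rangle\ \ \forall h\in E\},$$
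where
$$D_\downarrow W(y)(h)=\limsup_{\tau\to0^+,\,h'\to h}\frac{W(y+\tau h')-W(y)}{\tau}.$$

**Definition 2.2.** A function $W:Y\to\mathbf R$ is a *section* of a problem if $W(y)=V(t_0,\iota(y))$ for an affine map $\iota$ with $g(t_0,\iota(y))\le0$ on $Y$.

**Definition 2.3.** Set $\nu(s)=X(s)^*\nabla_xg(s,\bar x(s))$. For $\rho>0$, the *$\rho$-rank* of $(\bar x,\bar u)$ is the dimension of
$$\operatorname{span}\{\nu(s)\mid g(s,\bar x(s))\ge-\rho\}.$$

**Remark 2.4.** Under (1.2) we have $\varphi\neq0$ and, by Farkas' lemma, $\varphi'+\varphi A=\lambda(t)\varphi$. Thus $\nu'=\lambda\nu$ and $\nu/|\nu|$ is constant, so the $\rho$-rank is at most one for every $\rho$. Rank one is weaker than (1.2), since it concerns only the times near contact.

**Definition 2.5.** For an integer $r\ge0$, the class $\mathcal S_r$ consists of the functions $W:Y\to\mathbf R$ for which there is a constant $C$ with the following property. For every $b\in Y$ there are a vector $\xi$ with $|\xi|\le C$ and a subspace $E\subset\mathbf R^d$ of codimension at most $r$ such that
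$$W(y)\le W(b)+\langle\xi,y-b\rangle+C|y-b|^2+C\operatorname{dist}(y-b,E)\qquad\forall y\in Y.\tag{2.1}$$

Thus $\mathcal S_0$ consists of the Lipschitz functions that are semiconcave with linear modulus, and $\mathcal S_d$ of all Lipschitz functions. For $r=1$, the last term of (2.1) is linear on a half-space, so $W$ has a generalized supergradient for a half-space at each interior point. The classes increase strictly: for $r<d$, the function $\sum_{j\le r+1}|y_j-\frac12|$ belongs to $\mathcal S_{r+1}\setminus\mathcal S_r$.

The next estimate is known (see [3], [17]). We include the short proof that is available under our hypotheses.

**Lemma 2.6.** *There is $K$ such that, for every trajectory $\hat x$ of $x'=f(t,x,u)$ with $g(t_0,\hat x(t_0))\le0$, some solution $x$ of (1.1) satisfies $x(t_0)=\hat x(t_0)$ and*
$$\|x-\hat x\|_\infty\le K\max_s g(s,\hat x(s))^+ .$$

**Proof.** Let $\hat u$ be the control of $\hat x$ and let $\epsilon$ be the maximum above. Suppose that $\hat x$ satisfies the constraint up to time $\tau$. It is enough to restore the constraint on $[\tau,\tau+\delta]$, with a fixed $\delta>0$, while moving the whole trajectory by $O(\epsilon)$, since this step is repeated a fixed number of times.

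For small $\delta$ there is nothing to do if $g(\tau,\hat x(\tau))<-\eta$. Otherwise choose $v\in U$ with $G(\tau,\hat x(\tau),v)\le-\eta$. If $\delta$ is small, every trajectory $x$ through $(\tau,\hat x(\tau))$ satisfies, on $[\tau,\tau+\delta]$,
$$G(s,x(s),v)\le-\tfrac34\eta,\qquad |G(s,x(s),u)-G(s,\hat x(s),u)|\le\tfrac14\eta\quad\forall u\in U.$$
Put
$$I_\sigma=\{s\in[\tau,\sigma]\mid G(s,\hat x(s),\hat u(s))>-\eta/2\}.$$
Let $\sigma$ be the first time at which $|I_\sigma|=8\epsilon/\eta$, or $\sigma=\tau+\delta$ if this does not happen earlier. Replace $\hat u$ by $v$ on $I_\sigma$. The new trajectory satisfies $\|x-\hat x\|_\infty\le C|I_\sigma|$, and $g(s,x(s))$ decreases on $[\tau,\sigma]$. For $\sigma<s\le\tau+\delta$, integration of $G$ gives
$$g(s,x(s))-g(s,\hat x(s))\le(-\tfrac14\eta+C'\delta)|I_\sigma|\le-\epsilon,$$
provided $C'\delta\le\eta/8$. The constants $C,C'$ do not depend on $\delta$. □

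Applying one control from two initial points and using Lemma 2.6, we see that every section is Lipschitz.

## 3. Relationship between the Rank and the Generalized Superdifferentials

We begin with an upper estimate.

**Lemma 3.1.** *Let $(\bar x,\bar u)$ be optimal from $(t_0,x_0)$ and set $\xi=X(T)^*\nabla\psi(\bar x(T))$. If $g(t_0,x_0+h)\le0$, then*
$$V(t_0,x_0+h)\le V(t_0,x_0)+\langle\xi,h\rangle+C|h|^2+C\max_s\big(g(s,\bar x(s))+\langle\nu(s),h\rangle\big)^+ .$$
*The constant $C$, and bounds for $|\xi|$ and $|\nu|$, depend only on the problem.*

**Proof.** By (H1) and Gronwall's lemma, the trajectory of $\bar u$ from $x_0+h$ is $\bar x+Xh+O(|h|^2)$. Expand $g$ and $\psi$ along it and apply Lemma 2.6. □

If $g(t_0,x_0)<0$, it follows that $\xi$ is a generalized supergradient for the cone of those $h$ with $\langle\nu(s),h\rangle\le0$ at all contact times. This is a relation of the kind found in [10] and [14]. The converse requires the constructions below.

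**Lemma 3.2.** *Let $\Theta\subset\mathbf R^p$ be a nonempty compact subset of a Lipschitz image of $[0,1]^D$. Let $\kappa\ge1$ and let $N>\kappa D$ be an integer. There are a compact set $Z\subset[0,1]^N$ and a surjection $\pi:Z\to\Theta$ such that*
$$|\pi(\zeta)-\pi(\zeta')|\le C_0|\zeta-\zeta'|^\kappa .$$
*Here $C_0$ depends only on $N,D,\kappa$ and the Lipschitz constant.*

Every nonempty compact $\Theta$ qualifies with $D=p$.

**Proof.** Set $\lambda=2^{-N/(\kappa D)}<1/2$. Let $Z_0$ be the set of points
$$(1-\lambda)\sum_{i\ge0}\lambda^i\varepsilon_i,\qquad\varepsilon_i\in\{0,1\}^N .$$
Two such points whose digits first differ at level $i$ are at distance at least $(1-2\lambda)\lambda^i$. List the digits level by level and distribute them cyclically among $D$ binary expansions. This defines a surjection $Z_0\to[0,1]^D$. The images of the two points share $\lfloor Ni/D\rfloor$ digits in each coordinate, so each coordinate differs by at most $2\cdot2^{-Ni/D}=2\lambda^{\kappa i}$. Compose with the Lipschitz map and restrict to the preimage of $\Theta$. □

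**Lemma 3.3.** *Take $\kappa=2$ in Lemma 3.2, and let $Q$ be the convex hull of the points $(\pi(\zeta),\zeta,|\zeta|^2)$, $\zeta\in Z$. For every $w\in\mathbf R^N$ there is $\vartheta\in\Theta$ such that*
$$|\omega-\vartheta|\le4C_0\big(\sigma-2\langle w,\zeta\rangle+|w|^2\big)\qquad\forall(\omega,\zeta,\sigma)\in Q.\tag{3.1}$$

**Proof.** Let $\zeta_w$ be a point of $Z$ nearest to $w$ and set $\vartheta=\pi(\zeta_w)$. For $\zeta\in Z$ we have $|\zeta-\zeta_w|\le2|\zeta-w|$, which gives (3.1) at the point $(\pi(\zeta),\zeta,|\zeta|^2)$. The left side of (3.1) is convex in $(\omega,\zeta,\sigma)$ and the right side is affine, so the inequality extends to $Q$. □

**Definition 3.4.** A *generator* of dimension $N$ for a compact set $\Theta\subset\mathbf R^p$ consists of a compact convex set $U_0$ and maps
$$e(t,v)\in\mathbf R^N,\qquad q(t,w,v)\in\mathbf R^p,\qquad\Pi(t,w,v)\in\mathbf R\qquad(t\in\mathbf R,\ w\in\mathbf R^N,\ v\in U_0).$$
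These maps are affine in $v$, vanish for $t\notin[0,1]$, and are $C^2$ and bounded together with their derivatives up to order two. For every $w(0)\in[0,1]^N$, the solutions of $w'=e(t,v(t))$, $v(t)\in U_0$, must have two properties:

**(G1)** every control gives $\operatorname{dist}\big(\int_0^1q\,dt,\Theta\big)\le\int_0^1\Pi\,dt$;

**(G2)** for every $\vartheta\in\Theta$, some control gives $\int_0^1q\,dt=\vartheta$ and $\int_0^1\Pi\,dt=0$.

**Lemma 3.5.** *A set $\Theta$ as in Lemma 3.2 has*

(i) *a $C^\infty$ generator of dimension $2D+1$;*

(ii) *for each $k\ge2$, a $C^k$ generator of dimension $kD+1$ for which $U_0$ is a box.*

**Proof.** Let $\gamma_1,\gamma_2\ge0$ be smooth, with integral $1$ and supports in $(0,\frac12)$ and $(\frac12,1)$ respectively. In both cases we take $w'=\gamma_1(t)v$ with $v\in[-1,1]^N$. Then $w$ stays in $[-1,2]^N$, is constant on $[\frac12,1]$, and can be brought to any point of $Z$. The functions below are cut off for $w$ outside a neighbourhood of $[-1,2]^N$.

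(i) Add a control $(\omega,\zeta,\sigma)\in Q$ and set
$$q=\gamma_2(t)\omega,\qquad\Pi=4C_0\gamma_2(t)\big(\sigma-2\langle w,\zeta\rangle+|w|^2\big).$$
Integration of (3.1) gives (G1). For (G2), bring $w$ to some $\zeta\in\pi^{-1}(\vartheta)$ and use the control $(\vartheta,\zeta,|\zeta|^2)$.

(ii) Apply Lemma 3.2 with $\kappa=k+\frac1{2D}$. Together with zero derivatives of orders $1,\dots,k$, the map $\pi$ is a Whitney jet of class $\mathrm{Lip}(\kappa,Z)$. By Whitney's extension theorem [18, Ch. VI, Theorem 4], it extends to a $C^k$ map $H$ whose $k$-th derivatives are Hölder of exponent $\kappa-k$. Taylor's formula at a nearest point of $Z$ gives
$$\operatorname{dist}(H(w),\Theta)\le C\operatorname{dist}(w,Z)^\kappa .$$
Let $\Delta$ be the regularized distance to $Z$ [18, Ch. VI, Theorem 2]. It is comparable to $\operatorname{dist}(\cdot,Z)$ and smooth off $Z$, and its derivatives of order $j$ are $O(\Delta^{1-j})$. Hence $\Delta^\kappa$ is $C^k$. Take $q=\gamma_2(t)H(w)$ and $\Pi=C'\gamma_2(t)\Delta(w)^\kappa$ with $C'$ large. □

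We now use the state constraint to take a maximum.

**Lemma 3.6.** *Let $\Theta\subset\mathbf R^p$ have a generator of dimension $N$. Let $F_0,\dots,F_r$ be $C^\infty$ functions on $\mathbf R^p$ with compact support, and set $B=3+\max_{1\le j\le r}\|F_j\|_\infty$. There is a problem on $[-1,2]$ with state $(\theta,w,z,c)\in\mathbf R^{p+N+2}$, with $g=z$, $\psi=c$, $U=U_0\times[0,M]$, and with $f$ affine in the control and as smooth as the generator, such that*
$$V(t,\theta,w,z,c)=c+\min_{\vartheta\in\Theta}\Big\{F_0(\theta+\vartheta)+\max_{1\le j\le r}\big(z+B+F_j(\theta+\vartheta)\big)^+\Big\}\tag{3.2}$$
*whenever $t\in[-1,0]$, $w\in[0,1]^N$ and $|z+B|\le1$.*

*From each such point with $t=-1$ there starts an optimal couple which is at rest on $[-1,0]$, touches the boundary at most $r$ times and has $1$-rank at most $r$.*

**Proof.** Fix distinct times $t_1,\dots,t_r\in(1,2)$. Choose smooth functions supported in $(1,2)$ as follows:

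- $\beta_1,\dots,\beta_r$ take values in $[0,1]$, have disjoint supports, and $\beta_j=1$ near $t_j$;
- $\alpha$ takes values in $[0,1]$, equals $1$ exactly at $t_1,\dots,t_r$, and vanishes outside $\bigcup_j\{\beta_j=1\}$;
- $\gamma$ has integral $1$.

Let $L$ be a Lipschitz constant, in $\theta+\vartheta$, of the expression in braces in (3.2). It can be taken independent of $z$. With the control $(v,a)\in U_0\times[0,M]$, consider
$$\begin{cases}\theta'=q(t,w,v),\qquad w'=e(t,v),\\ z'=B\alpha'(t)+\sum_{j=1}^r\beta_j'(t)F_j(\theta)-a,\\ c'=a+L\,\Pi(t,w,v)+\gamma(t)F_0(\theta).\end{cases}$$
Hypothesis (H1) holds. Take $M\ge B$ so large that $a=M$ gives $z'\le-1$ everywhere. Then (H2) holds too.

Start from $(\theta_0,w_0,z_0,c_0)$ at a time $t\in[-1,0]$. On $[1,2]$, $\theta$ has the constant value $\hat\theta=\theta_0+\int_0^1q$. Therefore
$$z(s)=z_0+B\alpha(s)+\sum_j\beta_j(s)F_j(\hat\theta)-\int_t^sa,\tag{3.3}$$
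$$c(2)=c_0+F_0(\hat\theta)+\int_t^2a+L\int_0^1\Pi .$$
Set $a^*=\max_j(z_0+B+F_j(\hat\theta))^+$. The constraints $z(t_j)\le0$ give $\int_t^2a\ge a^*$. By (G1) and the choice of $L$, the cost $c(2)$ is at least the right side of (3.2).

Conversely, take a minimizer $\vartheta$ in (3.2) and the control $v$ supplied by (G2). Take $a=a^*$ on $[0,1]$ and $a=0$ elsewhere. This is allowed because $a^*\le B$. The cost then equals the right side of (3.2). We check the constraint.

*First case: $\alpha(s)=0$.* Then $z(s)\le(1-B)+(B-3)=-2$.

*Second case: $\alpha(s)>0$.* Then $\beta_j(s)=1$ for one $j$, and the other $\beta_i(s)$ vanish. Thus $z(s)\le-B(1-\alpha(s))\le0$, and $z(s)=0$ is possible only for $s=t_j$.

Finally, $\nu(s)$ is the gradient of (3.3) with respect to the initial state, the control being fixed. If $z(s)\ge-1$, we are in the second case, and $\nu(s)$ is the gradient of $z_0+F_j(\hat\theta)$. It therefore takes at most $r$ values. □

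**Theorem 3.7.** *Let $r\ge0$ and $W:Y\to\mathbf R$. The following are equivalent.*

(a) *$W$ is a section of a problem such that, for some $\rho>0$, an optimal couple of $\rho$-rank at most $r$ starts from every point $\iota(y)$, $y\in Y$.*

(b) *$W\in\mathcal S_r$.*

(c) *Statement (a) holds with $g$ and $\psi$ linear, $f$ of class $C^\infty$ and affine in $u$, $U$ convex, and optimal couples that touch the boundary at most $r$ times.*

*For any $k\ge2$, one may require in (c) that $U$ be a box if $C^\infty$ is replaced by $C^k$.*

**Proof.** Clearly (c) implies (a).

Assume (a), and let $J$ be the linear part of $\iota$. Fix $b\in Y$ and the corresponding optimal couple. Set
$$E=\{h\in\mathbf R^d\mid\langle\nu(s),Jh\rangle=0\text{ whenever }g(s,\bar x(s))\ge-\rho\}.$$
This subspace has codimension at most $r$. If $g(s,\bar x(s))\ge-\rho$, then
$$\big(g(s,\bar x(s))+\langle\nu(s),Jh\rangle\big)^+\le C\operatorname{dist}(h,E).$$
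At the other times the left side is at most $(C|h|-\rho)^+\le C^2|h|^2/(4\rho)$. Lemma 3.1 now gives (2.1), with constants independent of $b$.

Assume (b). For $b\in Y$, let $e_1,\dots,e_r$ be an orthonormal basis of $E^\perp$, completed by zero vectors if necessary. Then
$$\operatorname{dist}(h,E)\le\sum_j|\langle e_j,h\rangle|\le-\sum_j\langle e_j,h\rangle+2r\max_j\langle e_j,h\rangle^+ .$$
Define the affine functions
$$\ell_0^b(y)=W(b)+\Big\langle\xi-C\sum_je_j,\,y-b\Big\rangle+C|b|^2-2C\langle b,y\rangle,$$
$$\ell_j^b(y)=2rC\langle e_j,y-b\rangle\qquad(1\le j\le r).$$
By (2.1), $W(y)\le C|y|^2+\ell_0^b(y)+\max_{j\ge1}\ell_j^b(y)^+$, with equality at $y=b$. The tuples $(\ell_0^b,\dots,\ell_r^b)$ form a bounded subset of a finite-dimensional space. If $\Gamma$ is its closure, then
$$W(y)=\min_{\ell\in\Gamma}\Big\{C|y|^2+\ell_0(y)+\max_{j\ge1}\ell_j(y)^+\Big\}.$$
Apply Lemmas 3.5 and 3.6 with $\theta=(y,\ell)$ and $\Theta=\{0\}\times\Gamma$. Choose the $F_j$ so that $F_0=C|y|^2+\ell_0(y)$ and $F_j=\ell_j(y)$, $j\ge1$, on $Y\times\Gamma$. With $\iota(y)=((y,0),0,-B,0)$, formula (3.2) gives (c) and the last assertion. □

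## 4. Relationship between Lipschitz Functions and Value Functions

Theorem 3.7 with $r=d$ shows that the sections are exactly the Lipschitz functions. We next show that a prescribed function can occupy an open set of initial data.

**Theorem 4.1.** *Let $W:Y\to\mathbf R$ be Lipschitz and let $k\ge2$. There is a problem on $[-1,2]$, with state $(y,\tilde x)\in\mathbf R^d\times\mathbf R^{n-d}$, with $g$ and $\psi$ linear and $f$ affine in $u$, such that*
$$V(t,y,\tilde x)=W(y)+\Lambda(\tilde x)\qquad\forall t\in[-1,0],\ y\in Y,\ \tilde x\in O.\tag{4.1}$$
*Here $O$ is open, $g<0$ on $Y\times O$, and $\Lambda$ is affine and vanishes at some point of $O$. One can have either*

(i) *$f$ of class $C^\infty$, $U$ convex and $n=3d+4$, or*

(ii) *$f$ of class $C^k$, $U$ a box and $n=(k+1)d+4$.*

**Proof.** Let $L_0$ be a Lipschitz constant of $W$ for $|\cdot|_\infty$. Write $\theta=(y,y_0)\in\mathbf R^{d+1}$ and set
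$$\Theta_W=\{(-b,W(b))\mid b\in Y\}.$$
Suppose that $\Theta_W$ has a generator of dimension $N$. Apply Lemma 3.6 with $r=2d$. On the compact set $(Y\times[-1,1])+\Theta_W$, let $F_0=y_0$ and let $F_1,\dots,F_{2d}$ be the functions $1\pm L_0y_j$. For $y\in Y$ and $|y_0|\le1$, formula (3.2) becomes
$$V=c+y_0+z+B+1+\min_{b\in Y}\{W(b)+L_0|y-b|_\infty\}=c+y_0+z+B+1+W(y).$$
This is (4.1), with $n=d+N+3$. Since $\Theta_W$ is a Lipschitz image of $Y$, Lemma 3.5 applies with $D=d$. □

In the next theorem only the control set depends on $W$. Recall that, for a linear system with a convex control set, $V(t_0,\cdot)$ is convex if the constraint and the cost are convex, and locally semiconcave if the cost is smooth and there is no constraint.

**Theorem 4.2.** *For every $d$ there are an autonomous linear system on $\mathbf R^{4d+3}$, a linear form $g$, a polynomial $\psi$ of degree two and an affine map $\iota$ with the following property. For every $1$-Lipschitz function $W$ on $Y$ there is a compact convex control set $U$ for which, on the time interval $[0,1]$,*
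$$V(0,\iota(y))=W(y)\qquad\forall y\in Y.$$
*Moreover $\min_{u\in U}G\le-1$ on a neighbourhood of all trajectories issued from $\iota(Y)$.*

**Proof.** Let $\mathcal P$ be the space of polynomials of degree at most $2d$ in a variable $\lambda$, and let $\mathcal D=d/d\lambda$. Then $e^{t\mathcal D}z=z(\cdot+t)$. Set $P(\lambda)=\prod_{j=1}^d(\lambda-j/d)$. Let $p_1,\dots,p_d$ be the polynomials of degree $d$ with $p_j(i/d)=\delta_{ij}$ for $0\le i\le d$.

Apply Lemmas 3.2 and 3.3 to the graph $\Theta=\{(b,W(b))\mid b\in Y\}$, with $N=2d+1$. The constant $C_0$ depends only on $d$. Write $\omega=(\omega_1,\dots,\omega_d,\omega_0)$. The state is $(z,w,c)\in\mathcal P\times\mathbf R^{2d+1}\times\mathbf R$, the control is $(\omega,\zeta,\sigma,a)\in U=Q\times[0,M]$, and
$$z'=\mathcal Dz-\sum_{j=1}^d\omega_j\mathcal Dp_j-a,\qquad w'=\zeta,\qquad c'=\sum_{j=0}^d\omega_j+2da+K_0\sigma .$$
The constant $K_0$ is chosen below. Take
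$$g=z|_{\lambda=0},\qquad\psi=c-K_0|w|^2,\qquad\iota(y)=\Big(\sum_jy_jp_j-P^2,\ 0,\ -\sum_jy_j\Big).$$
Along a trajectory from $\iota(y)$,
$$g(x(t))=\sum_jy_jp_j(t)-P(t)^2-\int_0^t\Big(\sum_j\omega_j(s)p_j'(t-s)+a(s)\Big)ds .\tag{4.2}$$
The constant control $((y,W(y)),\zeta,|\zeta|^2,0)$, where $\pi(\zeta)=(y,W(y))$, gives $g(x(t))=-P(t)^2\le0$ and the cost $W(y)$.

Now take any control satisfying the constraint. Let $\vartheta=(b,W(b))$ be given by Lemma 3.3 for $w=w(1)=\int_0^1\zeta$. Integrating (3.1), we get
$$\delta:=\int_0^1|\omega-\vartheta|\,ds\le4C_0\Big(\int_0^1\sigma\,ds-|w(1)|^2\Big).$$
Let $C_1=\max_{[0,1]}|(p_1',\dots,p_d')|$. Formula (4.2) at $t=j/d$, together with $a\ge0$, gives
$$\int_0^1a\ge(y_j-b_j)^+-C_1\delta\qquad(1\le j\le d).$$
Consequently
$$\psi(x(1))\ge W(b)+\sum_j(b_j-y_j)+2\sum_j(y_j-b_j)^++\Big(\frac{K_0}{4C_0}-\sqrt{d+1}-2dC_1\Big)\delta .$$
Choose $K_0=4C_0(\sqrt{d+1}+2dC_1)$. The right side is then $W(b)+|y-b|_1\ge W(y)$.

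Finally,
$$G=(\mathcal Dz)(0)-\sum_j\omega_jp_j'(0)-a.$$
The evolution of $\mathcal Dz$ does not involve $a$, so $\mathcal Dz$ is bounded independently of $M$ along trajectories from $\iota(Y)$. It remains to take $M$ large. □

If $\mathcal Dz$ and $|w|^2$ are truncated outside large balls, which does not affect these trajectories, then (H1) and (H2) hold globally for large $M$.

We now show that the dimension in Theorem 4.1(ii) is asymptotically optimal as $k\to\infty$. We use two estimates of A. N. Kolmogorov and V. M. Tikhomirov [15], for the uniform norm and small $\epsilon$:

- a bounded subset of $C^k$ on a cube of dimension $l$ can be covered by $\exp(C\epsilon^{-l/k})$ sets of diameter $\epsilon$;
- the set $\mathcal L_1$ of $1$-Lipschitz functions $Y\to[-1,1]$ requires at least $\exp(c\epsilon^{-d})$ such sets.

Comparing entropies in this way goes back to Vitushkin and Kolmogorov.

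**Theorem 4.3.** *Let $\mathcal L$ be the complete metric space of $1$-Lipschitz functions on $Y$ with the uniform distance. Consider problems in which $U$ is a box and $f$ is affine in $u$.*

(i) *For $k\ge2$, the sections of such problems with $C^k$ data and $n<kd-1$ form a meagre subset of $\mathcal L$.*

(ii) *The sections of such problems with $C^\infty$ data, in all dimensions, form a meagre subset of $\mathcal L$.*

**Proof.** Normalize $[t_0,T]=[0,1]$ and $U=[-1,1]^m$, and write $f=f_0+\sum_iu_if_i$. Fix $n<kd-1$, $m$ and an integer $R$. Let $\mathcal W$ be the set of sections for which the following are all at most $R$:

- $\sup|f|$, $\sup_Y|\iota|$ and the constant $K$ of Lemma 2.6;
- the $C^k$ norms of $f_i$, $g$, $\psi$ on $[0,1]\times[-2R,2R]^n$.

Countably many such sets $\mathcal W$ contain all the sections in (i). All trajectories from $\iota(Y)$ stay in $[-2R,2R]^n$.

Suppose that the data of two such problems differ by at most $\epsilon$ on this cube, and that their maps $\iota$ differ by at most $\epsilon$ on $Y$. Apply an admissible control of the first problem to the second. By Gronwall's lemma, the change in the trajectory, the change in the cost and the violation of the constraint are $O(\epsilon)$. By Lemma 2.6 and symmetry, the two sections differ by $O(\epsilon)$. Hence $\mathcal W$, and also its closure, can be covered by $\exp(C\epsilon^{-(n+1)/k})$ sets of diameter $\epsilon$.

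A ball of $\mathcal L$ centred at $W_0$ contains $(1-\delta)W_0+\delta\mathcal L_1$ for small $\delta>0$. It therefore requires at least $\exp(c'\epsilon^{-d})$ sets of diameter $\epsilon$. Since $(n+1)/k<d$, the set $\mathcal W\cap\mathcal L$ is nowhere dense. This proves (i). Assertion (ii) follows by taking the union over $k$. □

## 5. Failure of the Half-Space Relation for Smooth Data

In view of Theorem 4.3, one might hope that $C^\infty$ data and a box as control set restore the conclusion of Theorem 1.1 outside a small set. We show that they do not, in the sense of category. Lipschitz functions with maximal Clarke gradients are well known [6]. We need one that can be computed digit by digit with little memory.

Set $\epsilon_i=2^{-i(i+1)/2}$ for $i\ge0$, and expand $y\in[0,1]$ as
$$y=\sum_{i\ge1}m_i\epsilon_i,\qquad m_i\in\{0,\dots,2^i-1\}.$$
Fixing $m_1,\dots,m_i$ determines an *interval of level $i$*, of length $\epsilon_i$. Define signs by $s_0=1$ and
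$$s_i=\begin{cases}1&\text{if }m_i=0,\\-1&\text{if }m_i=2^i-1,\\ s_{i-1}&\text{otherwise.}\end{cases}\tag{5.1}$$
Under Lebesgue measure the digits are independent and uniform, so the sign changes at step $j$ with conditional probability $2^{-j}$. Thus $s=\lim s_i$ exists almost everywhere. On each interval of level $i$ we have $s=s_i$ outside a set of relative measure at most $2^{-i}$. Put $\phi(y)=\int_0^ys$.

**Lemma 5.1.** *The function $\phi$ is $1$-Lipschitz. If $b\in(0,1)$ is an endpoint of an interval of some level, then $\phi(b+h)=\phi(b)+|h|+o(h)$.*

**Proof.** The first assertion is clear. Let $\epsilon_{i+1}<h\le\epsilon_i$ with $i$ large. The interval $[b,b+\epsilon_i]$ is of level $i$ and has $m_i=0$. So $s_{i+1}=1$ on all its subintervals of level $i+1$ except the last one.

The subintervals meeting $(b,b+h)$ have total length at most $2h$. The last one is among them only if $h\ge\epsilon_i/2$, and then its length is at most $2^{-i}h$. Hence $s=1$ on $[b,b+h]$ outside a set of measure at most $2^{1-i}h$. To the left of $b$ the digits are maximal, and the same argument applies with the sign $-1$. □

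**Lemma 5.2.** *For $d=2$ and $W(y)=\phi(y_1)+\phi(y_2)$, the set $\Theta_W$ has a $C^\infty$ generator of dimension $2$ with $U_0=[-1,1]$.*

**Proof.** Up to translation, the restriction of $s$ to an interval of level $i-1$ is determined by $s_{i-1}$. Hence
$$\phi\Big(\sum_im_i\epsilon_i\Big)=\sum_i\tau_i(s_{i-1},m_i),\qquad|\tau_i|\le\epsilon_{i-1},$$
where $\tau_i$ is the integral of $s$ over the first $m_i$ subintervals of level $i$.

Let $A_i$ be the set of possible pairs $(m_i,s_i)$ for the two coordinates, so that $A_i$ has at most $4^{i+1}$ elements. Let $A_0=\{a_0\}$ record the initial signs. Let $R_i\subset A_{i-1}\times A_i$ be the set of transitions allowed by (5.1). Every element of $A_{i-1}$ has a successor. There are vectors $\vartheta_i(a,a')\in\mathbf R^3$ with $|\vartheta_i|\le3\epsilon_{i-1}$ such that
$$\Theta_W=\Big\{\sum_{i\ge1}\vartheta_i(a_{i-1},a_i)\ \Big|\ (a_{i-1},a_i)\in R_i\ \ \forall i\Big\}.$$

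Set $\delta_{-1}=\delta_0=1$ and $\delta_i=2^{-i^{3/2}}$ for $i\ge1$. For $i\ge1$, identify $A_i$ with points of $[0,\delta_i]$ at mutual distances at least $4^{-i-1}\delta_i$. Choose functions $\chi_a:\mathbf R\to[0,1]$, $a\in A_i$, with disjoint supports and $\chi_a(a)=1$, by rescaling a fixed smooth function to this distance. Put $\chi_{a_0}\equiv1$.

Let $J_i=[1-2^{1-i},1-2^{-i}]$. Let $\gamma_i,\tilde\gamma_i\ge0$ be rescaled copies of a fixed smooth function, with integral $1$ and supports inside the first and second halves of $J_i$ respectively. Write $w^{(i)}=w_1$ for odd $i$ and $w^{(i)}=w_2$ for even $i$. On $J_i$ define
$$(w^{(i)})'=\delta_{i-2}\gamma_i(t)v,\qquad(w^{(i-1)})'=0,$$
$$q=\tilde\gamma_i(t)\sum_{(a,a')\in R_i}\chi_a(w^{(i-1)})\chi_{a'}(w^{(i)})\,\vartheta_i(a,a'),$$
$$\Pi=12\epsilon_{i-1}\tilde\gamma_i(t)(1-\mu_i),\qquad\mu_i=\sum_{(a,a')\in R_i}\chi_a(w^{(i-1)})\chi_{a'}(w^{(i)}).$$
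At each point at most one term of these sums is nonzero. On $J_i$, the derivatives of order $l$ of $e$ are $O(\delta_{i-2}2^{(l+1)i})$, and those of $q$ and $\Pi$ are $O(\epsilon_{i-1}(4^i/\delta_i)^{l+1})$. These bounds tend to $0$ for each $l$. So the maps, extended by zero, are $C^\infty$ with bounded derivatives.

Given a path $(a_i)$, we can bring $w^{(i)}$ to $a_i$ during the first half of $J_i$, since it starts in $[0,\delta_{i-2}]$. This proves (G2).

For an arbitrary control, $\mu_i$ is constant on the second half of $J_i$. Let $I\le\infty$ be the first index for which this constant is $0$. For $i<I$ exactly one transition contributes. These transitions form a path, because $w^{(i)}$ has the same value on the second halves of $J_i$ and $J_{i+1}$. If $I<\infty$, extend the path arbitrarily. Then
$$\Big|\int_0^1q-\sum_i\vartheta_i(a_{i-1},a_i)\Big|\le\sum_{i<I}3\epsilon_{i-1}(1-\mu_i)+\sum_{i\ge I}6\epsilon_{i-1}\le\int_0^1\Pi,$$
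since $\sum_{i\ge I}\epsilon_{i-1}\le2\epsilon_{I-1}$ when $I<\infty$. This proves (G1). □

**Theorem 5.3.** *There is a problem in $\mathbf R^7$ on $[-1,2]$, with $f$ of class $C^\infty$ and affine in $u$, $U\subset\mathbf R^2$ a rectangle, and $g$ and $\psi$ linear, together with a nonempty open set $\Omega\subset\{g<0\}$, having the following properties.*

(i) *From every $x\in\Omega$ there starts an optimal trajectory which stays at $x$ on $[-1,0]$.*

(ii) *The Clarke gradient of $V(t,\cdot)$ at $x$ is one and the same two-dimensional square for all $(t,x)\in[-1,0]\times\Omega$.*

(iii) *For all $x$ in a dense $G_\delta$ subset of $\Omega$ and all $t\in[-1,0]$, the generalized superdifferential of $V(t,\cdot)$ at $x$ is empty for every open or closed half-space $E$ bounded by a hyperplane through the origin.*

**Proof.** Use the generator of Lemma 5.2 in the proof of Theorem 4.1. We obtain (4.1) with $n=7$, and we set $\Omega=(0,1)^2\times O$. Lemma 3.6 gives (i).

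Let $Y_j$ be the set of $y\in(0,1)^2$ for which there is $\tau\in(0,1/j)$, smaller than the distance from $y$ to the boundary, such that
$$W(y+\tau h)-W(y)>(1-1/j)\tau\qquad\text{whenever }|h|_1=1.$$
This set is open, and it is dense by Lemma 5.1. Since $W$ is $1$-Lipschitz for $|\cdot|_1$, we have
$$D_\downarrow W(y)(h)=|h|_1\qquad\forall h,\ \ \forall y\in\textstyle\bigcap_jY_j .$$
Clarke's directional derivative dominates $D_\downarrow W$ and is upper semicontinuous in $y$ (see [11]). It therefore equals $|h|_1$ at every interior point. The Clarke gradient of $V(t,\cdot)$ on $\Omega$ is thus $[-1,1]^2\times\{\nabla\Lambda\}$, which proves (ii).

Let $x\in(\bigcap_jY_j)\times O$, and suppose that $\xi$ is a generalized supergradient for a half-space $E$. Then
$$|h|_1+\langle\nabla\Lambda,\tilde h\rangle\le\langle\xi,(h,\tilde h)\rangle$$
on $E$, and by continuity on its boundary hyperplane. Applying this to $\pm(h,\tilde h)$, we see that the hyperplane lies in $\{h=0\}$. This is impossible, because $\{h=0\}$ has codimension two. □

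**Remark 5.4.** In this problem $f$ does not depend on $z$. The constant vector $-\nabla g$ therefore solves the linearized system and points strictly inward, as Theorem 1.1 requires. So (1.2) cannot be replaced in that theorem by smoothness and (H2). By (ii), a sensitivity relation in terms of Clarke's gradient, as in [4] or [9], says nothing on $\Omega$ about the first two components of the adjoint vector beyond the Lipschitz bound.
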